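# How far are the nearest Stokes lines in a complex landscape?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two stationary points of a holomorphic action are adjacent if a Stokes line joins them at some phase of the inverse temperature. We ask how much action separates a stationary point of the pure spherical $p$-spin model, $p\ge3$, from its nearest adjacent one. Fix a compact window of real, or of nonreal, stationary points strictly inside the region where the hessian is ungapped. For all but an arbitrarily small fraction of the mean number of points in the window, the answer is of order $1/N$, and so is the Borel radius of the low-temperature expansion. For every fixed $m$, chains of Stokes lines reach $m$ other stationary points within an action of the same order. By contrast, with high probability a point with a gapped hessian, at bounded rescaled distance from the real sphere, needs an action of order at least $N$. The upper bounds follow from a dimension-independent inequality that detects Stokes lines without solving the flow. The phases at which they occur are not controlled.

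## 1. Introduction

An integral over many variables can be broken into thimbles, one for each stationary point of the action. When the inverse temperature $\beta$ is rotated in the complex plane, the thimble of one point may run into another. The trajectory joining them is a Stokes line, and the two points are called adjacent. Deciding which points are adjacent is the global connection problem [1, 2].

Kent-Dobias and Kurchan [3], continuing [4], proposed an answer for random landscapes: Stokes lines proliferate among stationary points whose hessians have no gap, and are suppressed elsewhere. Their evidence was a count of nearby pairs and a numerical study up to $N=64$. Nearby points need not be adjacent, however. Pair counts in real landscapes [5, 6] meet the same obstacle, as [6] stresses. Recent algorithms determine adjacency for a given integral [7, 8], but we know of no theorem that bounds the action of Stokes lines from above on its microscopic scale in a high-dimensional random landscape.

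We ask a quantitative question. Call the modulus of the change in action along a Stokes line its *cost*. What is the cost of the cheapest Stokes line at a typical stationary point? The question matters because a line of cost $r$ switches on a term with relative exponential factor $e^{-|\beta|r}$. Adjacent points also control the divergence of the low-temperature expansion.

There is an easy guess. The action $\frac12\lambda x^2+\frac16tx^3$ has a Stokes line of cost $\frac23|\lambda^3/t^2|$, an estimate familiar from barriers in glasses [9]. At an ungapped point of the $p$-spin model both $\lambda$ and $t$ should be of order $1/N$, which suggests a cost of order $1/N$. But the other modes enter at the same order, and they can remove the Stokes line altogether. The action $\frac12x_1^2+\frac12(x_2+tx_1^2)^2$ has an arbitrarily large cubic term and a single stationary point.

We prove that the guess is nevertheless right for the pure models with $p\ge3$, at real and complex stationary points alike (Theorem 4). The result holds in compact windows strictly inside the ungapped region, for all but a small fraction of the mean number of points. On the same scale $1/N$, these points belong to clusters of adjacent points of any prescribed size. Section 2 gives the general inequality behind this, §3 studies the hessian, and §4 treats the $p$-spin models.

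## 2. Stokes lines from the perturbation series

### 2.1 Clusters and periods

Let $\tilde\Omega\subset\mathbb C^N$ be a smooth affine variety of dimension $D$, with the induced metric and a holomorphic volume form $\omega$. Call a polynomial action $\mathcal S$ *regular* if its stationary points are nondegenerate and $\|\partial\mathcal S\|$ is bounded away from zero outside a compact set. Under the gradient flow of $\operatorname{Re}\beta\mathcal S$, the action moves along a straight line, and

$$|d\mathcal S|=\|\partial\mathcal S\|\,|dz|.\tag{1}$$

For a regular action, trajectories of bounded cost therefore cannot escape to infinity, and $\mathcal S$ is a fibration away from its critical values.

Fix a stationary point $\sigma$. Form the graph whose vertices are the stationary points $\tau$ with $|\mathcal S(\tau)-\mathcal S(\sigma)|\le r$, and whose edges are the Stokes lines of all phases. Let $\mathcal C_r$ be the component of $\sigma$, and put

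$$r_m=\inf\{r:\ |\mathcal C_r|>m\}.$$

Thus $r_1$ is the least cost of a Stokes line at $\sigma$.

The thimble integral at $\sigma$ has an expansion proportional to $e^{-\beta\mathcal S(\sigma)}\beta^{-D/2}\sum a_n\beta^{-n}$, with $a_0=1$. Its Borel transform is

$$F(s)=\sum_nb_ns^n,\qquad b_n=\frac{a_n}{(D/2)_n},$$

where $(x)_n$ is the rising factorial. Let $\rho$ be the radius of convergence of $F$. Up to a constant, $s^{D/2-1}F(s)$ is the period of $\omega/d\mathcal S$ over the vanishing cycle of $\sigma$ in the level set $\mathcal S=\mathcal S(\sigma)+s$ [2, 10]. Write $\vartheta=s\,d/ds$.

**Lemma 1.** *For a regular action, $\rho\ge r_1$. If $r<r_m$, there is a nontrivial relation $\sum_{a=0}^mc_a\vartheta^aF=0$ whose coefficients are holomorphic near the closed disc $|s|\le r$.*

*Proof.* Set $\mathcal S(\sigma)=0$. If $0<|s|<r_1$, every trajectory of the thimble aimed at $s$ reaches that level, since otherwise it would be a cheaper Stokes line. The slices form a continuous family of spheres. They continue the period throughout the punctured disc, so $\rho\ge r_1$.

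Now choose $r<\tilde r<r_m$. For generic $s$ with $|s|<\tilde r$, let $\delta_\tau(s)$ be the slice of the thimble of $\tau$ aimed at $s$. Let $V(s)$ be the span in homology of these slices for $\tau\in\mathcal C_{\tilde r}$. Its dimension is at most $m$.

The class $\delta_\tau(s)$ can jump only when the segment from $\mathcal S(\tau)$ to $s$ crosses other critical values. By the Picard–Lefschetz formula, the jump is a combination of one-sided limits of cycles $\delta_{\tau'}(s)$ with $\mathcal S(\tau')$ on the segment. Each coefficient is an intersection number with a local vanishing cycle at $\tau'$.

Suppose that no chain of Stokes lines over the segment joins $\tau$ to $\tau'$. By compactness of broken trajectories, the thimbles of $\tau$ at nearby phases then avoid a neighborhood of $\tau'$, and the coefficient vanishes. Since the disc is convex, only points of $\mathcal C_{\tilde r}$ can therefore appear in the jump. Hence $V(s)$ is invariant under transport in the disc.

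It follows that the branches of the period over this disc span a space of dimension at most $m$. Their Wronskians give a linear equation of order at most $m$ with single-valued coefficients. The coefficients are meromorphic, because periods grow at most like a power at nondegenerate critical values. Remove the factor $s^{D/2-1}$ and clear the poles in $|s|\le r$. ∎

### 2.2 Soft directions force Stokes lines

The example in the introduction shows that a large cubic term alone proves nothing. Averaging over one angle repairs this. Let $y$ be local coordinates at $\sigma$, and let $H$ be the hessian in them. Consider

$$\mathcal S_\theta=\mathcal S+e^{i\theta}\mathcal Q+e^{-i\theta}\mathcal Q',$$

where $\mathcal Q$ and $\mathcal Q'$ are $O(|y|^3)$. Suppose that the cubic part of $\mathcal Q$ is $\frac16\sum_{j=1}^k(\ell_j^Ty)^3$, with

$$\ell_i^TH^{-1}\ell_j=\chi_j\delta_{ij},\qquad\chi_j^3=2^{j-1}\kappa\neq0.\tag{2}$$

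Put $r_*=2/(3|\kappa|)$. For $k=1$ this is the one-mode guess.

**Theorem 2.** *Suppose that $\mathcal S_\theta$ is regular for almost every $\theta$.*

*(a) If $k=1$, then*
$$\int_0^{2\pi}\frac{d\theta}{2\pi}\,r_1^{1/8}\le\int_0^{2\pi}\frac{d\theta}{2\pi}\,\rho^{1/8}\le2r_*^{1/8}.$$

*(b) If $D-k$ is odd and $m<q:=2^k$, then with $\alpha=1/[q(q-1)]$,*
$$\int_0^{2\pi}\frac{d\theta}{2\pi}\,\big(r_1^{1-\alpha}r_m^{\alpha}\big)^{1/8}\le C_k\,r_*^{1/8},$$
*where $C_k$ depends only on $k$.*

Neither the dimension nor the other Taylor coefficients of the action enter these bounds. The mechanism of (a) goes back to Hartogs' work on radii of convergence that depend on a parameter, and to Cartan's lemma.

*Proof of (a).* Expand the thimble integral by Wick's theorem. After rescaling $y$ by $\beta^{-1/2}$, a term of degree $j\ge3$ in the action carries $\beta^{1-j/2}$, and a term of degree $j$ in the volume form carries $\beta^{-j/2}$. So $b_n$ is a trigonometric polynomial in $\theta$ of degree at most $2n$. Its coefficient of $e^{2in\theta}$ comes only from $2n$ cubic vertices of $\mathcal Q$. By (2) this coefficient is $\kappa^n\gamma_n$, where

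$$\gamma_n=\frac1{(D/2)_n}\sum_{n_1+\dots+n_k=n}\ \prod_{j=1}^k\frac{(6n_j)!}{(3n_j)!\,(2n_j)!}\left(\frac{2^{j-1}}{288}\right)^{n_j}.\tag{3}$$

Any $P=\sum_{|j|\le d}p_je^{ij\theta}$ with $d\ge1$ and $p_d\ne0$ satisfies

$$\int_0^{2\pi}\frac{d\theta}{2\pi}\,|P|^{-1/(4d)}\le2|p_d|^{-1/(4d)}.\tag{4}$$

Indeed, $|P|=|p_d|\prod_{j=1}^{2d}|e^{i\theta}-w_j|$. The arithmetic–geometric mean inequality reduces (4) to a bound on the average of $|e^{i\theta}-w|^{-1/2}$. This is at most the average of $|\sin\theta|^{-1/2}$, which is less than 2.

For $k=1$, Stirling's formula gives $\gamma_n^{1/n}\to3/2$. Apply (4) to $b_n$, and use $\rho=\liminf|b_n|^{-1/n}$, Fatou's lemma and Lemma 1. ∎

### 2.3 Seeing past the nearest singularity

For (b) we replace the coefficient $b_n$ by a determinant. A small cluster makes the determinant small, while arithmetic keeps its leading coefficient from being small. This is the pattern of the rationality criteria of Borel, Pólya and Dwork, and of their descendants [11, 12].

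*Proof of (b).* **The model series.** The series $F^0=\sum\gamma_ns^n$ is the Borel transform at the origin for the action

$$\frac12\sum_{j\le D}x_j^2+\frac16\sum_{j\le k}2^{(j-1)/2}x_j^3.$$

Its $q$ critical values are the subset sums of the numbers $\frac232^{1-j}$, and are distinct. After rescaling, it is a morsification of $\sum_{j\le k}x_j^3+\sum_{j>k}x_j^2$.

We use three standard facts about this singularity [10]:

- Its vanishing cycles form a basis of the $q$-dimensional homology of the fibre.
- Their Dynkin diagram is connected.
- The eigenvalues of its classical monodromy are $(-1)^{D-k}$ times cube roots of unity.

As $D-k$ is odd, 1 is not an eigenvalue, so the intersection form is nondegenerate. By the Picard–Lefschetz formula, a nonzero invariant subspace then contains one vanishing cycle, and hence all of them. The monodromy representation is thus irreducible, and the branches of the period span exactly $q$ dimensions.

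Consequently $F^0,\vartheta F^0,\dots,\vartheta^{q-1}F^0$ are linearly independent over $\mathbb C(s)$ and satisfy a first-order $q\times q$ system over that field, the Picard–Fuchs system. Under these hypotheses Shidlovskii's lemma [13, ch. 3] provides a constant $n_0$ such that

$$\operatorname{ord}_{s=0}\sum_{a<q}P_a\,\vartheta^aF^0\le qn+n_0\tag{5}$$

for all $n$ and all polynomials $P_a$ of degree less than $n$, not all zero.

**The determinant.** Form the matrix with rows $(a,i)$, where $0\le a<q$ and $0\le i<n$, and columns $0\le j\le qn+n_0$. Its entry is the coefficient of $s^j$ in $s^i\vartheta^aF$. By (5), the matrix made from $F^0$ has full row rank. Choose a nonzero maximal minor $\Delta_n^0$ of it, and let $\Delta_n(\theta)$ be the same minor made from $F$.

In every nonzero term of this minor, the indices $j-i$ add up to the same number

$$\nu=\tfrac12q(q-1)n^2+O(n).$$

So $\Delta_n(\theta)$ is a trigonometric polynomial of degree at most $2\nu$, with top coefficient $\kappa^\nu\Delta_n^0$.

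**The top coefficient is not small.** Let $d_L=\operatorname{lcm}(1,\dots,L)\le3^L$. For $n\le L$, a multinomial coefficient $n!/(n_1!\cdots n_k!)$ is a product of at most $k$ binomial coefficients, and so divides $d_L^k$. The number $(6n)!/[(3n)!\,(2n)!\,n!]$ is an integer. Finally,

$$\frac{n!}{(D/2)_n}=n\sum_{j<n}(-1)^j\binom{n-1}j\frac2{D+2j}.$$

By (3), $288^Ld_L^kd_{D+2L}$ is therefore a common denominator of $\gamma_0,\dots,\gamma_L$. Take $L=qn+n_0$. Since $\Delta_n^0$ is a nonzero determinant of size $qn$,

$$\liminf_{n\to\infty}|\Delta_n^0|^{1/\nu}\ge(2592\cdot3^k)^{-4}.\tag{6}$$

The limit has erased the dependence on $D$ and $n_0$.

**A small cluster makes the determinant small.** Fix $\theta$, and take $0<r'<r_1$ and $r'\le r<r_m$. Every entry of the matrix is $O(r'^{-(j-i)})$. Normalize the relation of Lemma 1, dividing by a power of $s$ if necessary, so that $c_{a_0}(0)=1$ for some $a_0$.

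Replace each row $(a_0,i)$ by the coefficients of

$$s^i\sum_a[c_a]_{<n-i}\,\vartheta^aF=-s^i\sum_a[c_a]_{\ge n-i}\,\vartheta^aF,$$

where brackets select terms by degree. The left side shows that this row operation is unitriangular. The right side and Cauchy's estimates show that the new entries are $O\big(n\,r'^{-(j-i)}(r'/r)^{n-i}\big)$. Hence

$$|\Delta_n|\le e^{O(n\log n)}\,r'^{-\nu}\,(r'/r)^{n(n+1)/2}.$$

Letting $r'\uparrow r_1$ and $r\uparrow r_m$ gives $\liminf|\Delta_n|^{-1/\nu}\ge r_1^{1-\alpha}r_m^\alpha$. Now apply (4) to $\Delta_n$, and use (6) and Fatou's lemma. ∎

## 3. The soft end of the hessian spectrum

The hessians of the $p$-spin model belong to the symmetric complex-normal ensemble of [3, 4], with two changes. A complex stationary point contributes an extra row and column, and counting stationary points biases the law by a determinant. Both changes matter on the scale $1/N$.

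There are two cases:

$$H=A-\mu I\quad(\text{real case},\ n=N-1),\qquad H=\begin{pmatrix}h&v^T\\v&A-\mu I\end{pmatrix}\quad(\text{complex case},\ n=N-2).$$

Here $A$ is a symmetric $n\times n$ matrix, and the extra index is called $0$. The entries on and above the diagonal are independent Gaussians, with $h$ allowed to be constant. Those of $A$ and $v$ are centered, the $v_i$ are identically distributed with $\mathbb E|v_i|^2\asymp1/N$, and

$$\mathbb E|A_{ij}|^2=(1+\delta_{ij})\frac{\Gamma_0}N,\qquad\mathbb EA_{ij}^2=(1+\delta_{ij})\frac{C_0}N.$$

In the real case $\Gamma_0=C_0>0$ and $\mu$ is real. In the complex case $\Gamma_0>C_0>0$.

Let $\mathbb Q$ be this law weighted by $|\det H|^b$, with $b=1$ in the real case and $b=2$ in the complex one. It is invariant under $O(n)$. We assume that $\mathbb Q(\|H\|>C)\to0$ for some constant $C$, which §4.1 verifies.

The parameters are *ungapped* if $\mu$ is inside the ellipse of [3], that is, if

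$$u_*^2:=\frac1{\Gamma_0}-\left(\frac{\operatorname{Re}\mu}{\Gamma_0+C_0}\right)^2-\left(\frac{\operatorname{Im}\mu}{\Gamma_0-C_0}\right)^2>0.\tag{7}$$

The last term is omitted in the real case. All constants below are uniform on compact sets of ungapped parameters within each case.

We say that a bound involving $K$ holds *typically* if, for every $\delta>0$, some $K$ makes it hold with probability at least $1-\delta$ for all large $N$. The value of $K$ may grow from line to line. Let $\lambda_1\le\lambda_2\le\cdots$ be the singular values of $H$.

**Proposition 3.** *Fix $k$, and suppose that the parameters are ungapped. Typically under $\mathbb Q$,*

$$\lambda_j\ge\frac j{KN}\ \text{ for all }j,\qquad\lambda_k\le\frac KN,\qquad|\operatorname{Tr}H^{-1}|\le KN.$$

*In the complex case, typically also $|H^{-1}e_0|\le K\sqrt N$ and $|(H^{-1})_{00}|\le K$.*

The proof adapts the usual route to a local law [14], and the usual bound on the inverse of a Gaussian matrix [15], to the biased measure.

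*Proof.* Delete row and column $i$. Call the minor $H'$ and the deleted off-diagonal column $\xi$. Given $H'$, the deleted entries are Gaussian weighted by $|d|^b$, where

$$d=H_{ii}-\xi^TH'^{-1}\xi.$$

All fixed $L^q$ norms of a quadratic polynomial in Gaussians are comparable, independently of the dimension. The normalized weight therefore has bounded $L^2$ norm. By Cauchy–Schwarz, it increases the second moment of any quadratic polynomial by at most a constant factor.

**The self-consistent equation.** For $1/N\le\eta\le1$, put

$$U=\eta(H\bar H+\eta^2)^{-1},\qquad V=\bar H(H\bar H+\eta^2)^{-1},\qquad u=\tfrac1N\operatorname{Tr}U,\qquad g=\tfrac1N\operatorname{Tr}V.$$

The matrices $iU$ and $V$ are blocks of the resolvent at $i\eta$ of the hermitian matrix $\left(\begin{smallmatrix}0&H\\\bar H&0\end{smallmatrix}\right)$. With $i=1$, the Schur complement formula gives

$$\frac{U_{11}}{U_{11}^2+|V_{11}|^2}=\eta+\xi^\dagger U'\xi,\qquad\frac{\bar V_{11}}{U_{11}^2+|V_{11}|^2}=H_{11}-\xi^TV'\xi.\tag{8}$$

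Define the error

$$\mathcal E=|U_{11}-u|+|V_{11}-g|+|\xi^\dagger U'\xi-\Gamma_0u|+|H_{11}-\xi^TV'\xi+\mu+C_0g|.$$

We claim that, for fixed $M$ and $\varepsilon$,

$$\mathbb Q(u\le M,\ \mathcal E>\varepsilon)\le\frac{C_{M,\varepsilon}}{N\eta}.\tag{9}$$

For the first two terms, condition on the $O(n)$ orbit of $H$. Then $U_{11}$ and $V_{11}$ are quadratic forms in a uniform unit vector. For the last two, condition on $H'$. In both cases Chebyshev's inequality applies, because $\|U\|_{\rm HS}^2+\|V\|_{\rm HS}^2=Nu/\eta$, and likewise for the minor. The index $0$ shifts the means by $O(1/(N\eta))$. So does passage to the minor, which changes the resolvent by a matrix of rank at most two and norm at most $2/\eta$. This proves (9).

With no error, (8) reads

$$\zeta u=\eta+\Gamma_0u,\qquad\zeta\bar g+C_0g=-\mu,\qquad\zeta:=(u^2+|g|^2)^{-1}.\tag{10}$$

If $u>0$, then $\zeta>\Gamma_0$. Solving the second equation shows that $\zeta|g|^2$ is a nonincreasing function of $\zeta\ge\Gamma_0$. Hence $\zeta u^2=1-\zeta|g|^2\ge\Gamma_0u_*^2$, and so $u\ge u_*-\eta/\Gamma_0$.

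**Descent in $\eta$.** Call a scale *good* if $u\ge u_*/2$ and $u^2+|g|^2\le2/\Gamma_0$ there. At a small fixed $\eta_0$, we have $u\ge c\eta_0$ since $\|H\|\le C$, and $\mathcal E\to0$ in probability. The preceding bounds show that $\eta_0$ is good with probability tending to one.

Halving $\eta$ changes $u$ by at most a factor two, and changes $g$ by at most $u$. So if $\eta\le\eta_0$ is good, then at $\eta/2$ we have $u\ge u_*/4$, with $u$ and $g$ bounded. If also $\mathcal E\le\varepsilon$ there, (10) holds up to $O(\varepsilon)$. Its first equation gives $\zeta=\Gamma_0+O(\varepsilon+\eta_0)$. Its second then determines $g$ to the same accuracy, where in the real case we use that $g$ is real. Thus $u=u_*+O(\varepsilon+\eta_0)$. For small $\varepsilon$ and $\eta_0$, the scale $\eta/2$ is good.

Sum (9) over the dyadic scales. With probability at least $1-C/L-o(1)$,

$$c\le u\le C,\qquad|g|\le C\qquad\text{for all }L/N\le\eta\le\eta_0.\tag{11}$$

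Let $\mathcal N(\eta)$ count the singular values at most $\eta$. Then $\mathcal N(\eta)\le2N\eta u\le CN\eta$ for $\eta\ge L/N$, so $\lambda_j\ge cj/N$ for $j>CL$. In the other direction,

$$c\le u(\eta)\le\frac{\mathcal N(B\eta)}{N\eta}+\frac CB.$$

Choose a large constant $B$, then $\eta=L/N$ with $L$ large. This gives $\lambda_k\le K/N$ typically, for every fixed $k$.

**The least singular value.** We have

$$|H^{-1}e_i|^2=\frac{1+|H'^{-1}\xi|^2}{|d|^2},\qquad(H^{-1})_{ii}=\frac1d.$$

The weight $|d|^b$ cancels these denominators. Write $X=\|H'^{-1}\|_{\rm HS}^2$. Under the unweighted conditional law,

$$\mathbb E|H'^{-1}\xi|^2\le\frac{CX}N,\qquad\operatorname{Var}d\ge\frac{cX}{N^2}+\operatorname{Var}H_{ii}.$$

For $i\ne0$, $\operatorname{Var}H_{ii}\ge c/N$, and therefore $\mathbb E_{\mathbb Q}|H^{-1}e_i|^b\le CN^{b/2}$. By invariance this holds for every real unit vector orthogonal to $e_0$. Averaging over that vector shows that the columns of $H^{-1}$ with $i\ne0$ have expected Hilbert–Schmidt norm at most $CN$.

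For $i=0$, the least singular value of $H'$ is at most $\lambda_2$, so typically $X\ge N^2/K$. For such $H'$, the same formulas bound the conditional means of $|H^{-1}e_0|^2$ and $|(H^{-1})_{00}|^2$ by $KN$ and $K$. This proves the last assertion of the proposition. It also gives $\lambda_1\ge1/(KN)$, and hence $\lambda_j\ge j/(KN)$ for all $j$.

Finally, at $\eta=L/N$,

$$|\operatorname{Tr}H^{-1}|\le N|g|+\sum_j\eta^2\lambda_j^{-3}\le KN.\qquad∎$$

## 4. The *p*-spin spherical models

Fix $p\ge3$. As in [3], the action is

$$\mathcal S(z)=\frac1{p!}\sum J_{i_1\cdots i_p}z_{i_1}\cdots z_{i_p}\qquad\text{on}\qquad\tilde\Omega=\{z\in\mathbb C^N:z^Tz=N\}.$$

The couplings are real, symmetric and Gaussian, normalized so that $\mathbb E\,\mathcal S(z)\mathcal S(z')=\frac N2(z^Tz'/N)^p$. The form $\omega$ continues the volume form of the real sphere. A stationary point has energy $\epsilon=\mathcal S/N$ and rescaled squared distance $Y=|\operatorname{Im}z|^2/N$ from the real configuration space. Set

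$$\mu=p\epsilon,\qquad C_0=\tfrac12p(p-1),\qquad\Gamma_0=C_0(1+2Y)^{p-2}.\tag{12}$$

A *window* is either a compact interval of real energies with $Y=0$, or a compact set of $(\epsilon,Y)\in\mathbb C\times(0,\infty)$. In either case it must have nonempty interior. It is *ungapped* if (7) holds throughout it. For $Y=0$ this is the threshold condition $\epsilon^2<2(p-1)/p$.

**Theorem 4.** *(a) Fix an ungapped window, an integer $m\ge1$ and $\delta>0$. There is a $K$ such that, for all large $N$, the mean number of stationary points in the window that violate*

$$\frac1{KN}\le r_1\le r_m\le\frac KN\qquad\text{or}\qquad\frac1{KN}\le\rho\le\frac KN$$

*is at most $\delta$ times the mean number of all stationary points in the window.*

*(b) Fix $Y_0$. There is a $c>0$ such that, with probability at least $1-e^{-cN}$ for large $N$, every stationary point with $Y\le Y_0$ satisfies*

$$\rho\ge r_1\ge cN\lambda_1^3,$$

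*where $\lambda_1$ is the least singular value of its hessian.*

### 4.1 Pure *p*-spin: what does a typical saddle look like?

The action is almost surely regular. Its stationary points are generically nondegenerate by Sard's theorem, since the couplings can prescribe the gradient at any point. Also $\|\partial\mathcal S\|=|z\wedge\nabla\mathcal S|/|z|$. By Bertini's theorem, $\mathcal S=0$ generically meets the projective quadric $z^Tz=0$ transversally. Then $z\wedge\nabla\mathcal S$ has no zero on that quadric, so $\|\partial\mathcal S\|\ge c_J|z|^{p-1}$ at infinity.

At a point $z$, let $W$ be the complexified orthogonal complement of the real span of $\operatorname{Re}z$ and $\operatorname{Im}z$. For $Y>0$, let $z^\perp$ be the quarter turn of $z$ in this plane. We use the chart

$$z(y)=\sqrt{1-w^Tw/N}\,\Big(z\cos\frac{y_0}{|z|}+z^\perp\sin\frac{y_0}{|z|}\Big)+w,\qquad y=(y_0,w)\in\mathbb C\oplus W.$$

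For $Y=0$, omit $y_0$ here and below. The chart is isometric at the origin. For bounded $Y$ it is uniformly bi-Lipschitz on $|y|\le c\sqrt N$.

The standard bound on the injective norm of a Gaussian tensor gives

$$|\mathcal S(x)|\le C_1N(|x|^2/N)^{p/2}\quad\text{for all }x\in\mathbb C^N,\tag{13}$$

outside an event of probability $e^{-cC_1^2N}$, when $C_1$ is large. By Cauchy's estimates, the $j$th derivative of $\mathcal S(z(y))$ then has norm at most $C_jN^{1-j/2}$ on that ball.

*Proof of Theorem 4(b).* At a stationary point, $|\partial_y\mathcal S|\ge\lambda_1|y|/2$ for $|y|\le c\lambda_1\sqrt N$. This ball contains no other stationary point, and by (1) leaving it costs at least $c'N\lambda_1^3$. Lemma 1 gives the bound on $\rho$. ∎

For (a), the ratio of mean numbers defines a probability law for a pair consisting of the couplings and a marked stationary point. By the Kac–Rice formula, it is a mixture over the window of the following laws: condition on $\mathcal S(z)=N\epsilon$ and $\partial\mathcal S(z)=0$, then weight by $|\det H|^b$. Here $b=1$ for real points and $b=2$ for complex ones. The conditioning is nondegenerate for $p\ge3$, because a binary form of degree at least three can have its value and derivative prescribed at both $z$ and $\bar z$.

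Split $\mathcal S$ into independent pieces $\mathcal S^{(j)}$, of degree $j$ in the $W$ components. The conditioning involves only $\mathcal S^{(0)}$ and $\mathcal S^{(1)}$. The hessian has the form of §3 with parameters (12), where $h$, $v$ and $A$ come from $\mathcal S^{(0)}$, $\mathcal S^{(1)}$ and $\mathcal S^{(2)}$ respectively. Each $v_i$ is the derivative at $z$ of a random binary form of degree $p-1\ge2$, conditioned to vanish at $z$ and $\bar z$. These zeros are almost surely simple, so $\mathbb E|v_i|^2\asymp1/N$ uniformly on the window.

Bound (13) survives the conditioning, which decreases the covariance and adds a mean obeying a bound of the same form. It survives the weight as well: $\det H$ has degree less than $N$, so by hypercontractivity the normalized weight has $L^2$ norm at most $C^N$. In particular $\|H\|\le C$ with probability tending to one, and Proposition 3 applies.

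Two further facts will be used. First, $\mathcal S^{(3)}$ retains its original Gaussian law and is independent of $H$. Second, the block $R$ of $(NH)^{-1}$ on $W$ typically satisfies

$$\sigma_j(R)\le K/j\ \text{ for all }j,\qquad\sigma_k(R)\ge1/K,\qquad|\operatorname{Tr}R|\le K.\tag{14}$$

Here $k$ is any fixed integer and the $\sigma_j$ are singular values in decreasing order. The middle bound uses interlacing and Proposition 3 with $k+2$.

### 4.2 Pure *p*-spin: how cheap can a Stokes line be?

At an ungapped point, Theorem 4(b) gives only $r_1\gtrsim N^{-2}$. To reach $N^{-1}$ we must use that the soft directions are independent of the cubic couplings. Put $\Phi(y)=N[\mathcal S(z(y))-\mathcal S(z)]$.

**Lemma 5.** *In an ungapped window, typically $|\partial\Phi(y)|\ge|y|/K$ for all $|y|\le1/K$.*

Estimating the modes in dyadic blocks loses a logarithm. We remove it by substituting the equation into itself once, as is done for singular stochastic equations [16].

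*Proof.* **The equation.** Let $T$ be half the third derivative of $\Phi$ at the origin, restricted to $W$. We also regard it as a bilinear map into $W$. It depends only on $\mathcal S^{(3)}$, and is a centered Gaussian tensor with

$$\mathbb E\,T_{i_1i_2i_3}T_{j_1j_2j_3}=\kappa_0\sum_{\pi\in S_3}\prod_l\delta_{i_lj_{\pi(l)}}.$$

The same formula with another constant holds for $\mathbb E\,T\bar T$. Both constants are bounded independently of $N$.

The third and fourth derivatives of $\Phi$ have norms $O(\sqrt N)$ and $O(1)$. Write $\tilde y=(\sqrt Ny_0,w)$. For $|y|\le1$, Taylor's formula gives

$$NHy=\big(\sqrt Nf_0,\ f_W-T(w,w)\big),\qquad|f|\le C\big(|\partial\Phi|+|y||\tilde y|\big).$$

Let $\varrho$ be the $W$ part of $H^{-1}e_0/\sqrt N$. By Proposition 3, $|\varrho|\le K$, and

$$w=-R\,T(w,w)+Rf_W+\varrho f_0,\qquad\sqrt Ny_0=-\varrho^TT(w,w)+O(K|f|).\tag{15}$$

**The blocks.** For $a\ge0$, let $W_a$ be spanned by $\varrho$, the first $2^a$ singular vectors of $R$, and their complex conjugates. Its dimension is at most $2^{a+2}$, and its projector $P_a$ is real. Put $\Pi_0=P_0$ and $\Pi_c=P_c-P_{c-1}$. By (14) and the symmetry of $R$,

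$$\|\Pi_cR\Pi_d\|\le K2^{-\max(c,d)},\qquad\|\Pi_cR\|\le K2^{-c},\qquad\|\Pi_cR\|_{\rm HS}^2\le K2^{-c},$$
$$|\operatorname{Tr}\Pi_cR|\le K,\qquad|\operatorname{Tr}(1-P_a)R|\le K(1+a).\tag{16}$$

Write $c'=\lfloor c/10\rfloor$. Typically, for all $a\ge0$ and $c\ge1$,

$$|T(x,x',x'')|\le K2^{a/2}\qquad\text{for unit }x,x',x''\in W_a,\tag{17}$$

$$\big|T(x,x')^T\Pi_cR\,T(x',x')-2\kappa_0\operatorname{Tr}(\Pi_cR)\,(x^Tx')(x'^Tx')\big|\le K2^{-c/20}\qquad\text{for unit }x,x'\in W_{c'}.\tag{18}$$

The first is the injective norm bound, with a union bound over $a$. For the second, take a real orthonormal basis of $W_{c'}$. Since $\Pi_c$ annihilates this space, the entry $T(e_i,e_j)^T\Pi_cR\,T(e_k,e_l)$ has mean $\kappa_0\operatorname{Tr}(\Pi_cR)(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$. Its variance is at most $K2^{-c}$, and there are $O(2^{2c/5})$ entries. Chebyshev's inequality for the Hilbert–Schmidt norm gives (18), with failure probabilities summable in $c$.

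**A first estimate.** The rest is deterministic. Put $w_c=\Pi_cw$. For $x\in W_a$, telescoping gives

$$T(x,w,w)=T(x,P_aw,P_aw)+E_a(x),\qquad E_a(x)=\sum_{c>a}T\big(x,w_c,(P_c+P_{c-1})w\big).$$

Let $\Lambda=\sup_a2^{-a/4}\|E_a\|$ and $\Theta=|w|^2+\Lambda+|f|$. By (17),

$$|P_aT(w,w)|\le K2^{a/2}|w|^2+2^{a/4}\Lambda.$$

Insert this into (15) and sum over blocks with (16). The result is

$$|\tilde y|\le K\Theta,\qquad|w_c|+|(1-P_c)w|\le K2^{-c/2}\Theta.\tag{19}$$

Each term of $E_a$ thus has norm at most $K|w|\Theta$. It remains to sum these terms.

**The substitution.** For $c\ge1$, let $u_c=P_{c'}w$ and $w_c^*=-\Pi_cR\,T(u_c,u_c)$. For $d\ge c'$, (17) and (19) give

$$|P_dT(u_c,u_c)|\le K2^{d/2}|w|^2,\qquad|P_d[T(w,w)-T(u_c,u_c)]|\le2^{d/4}\Lambda+K2^{d/2-c/20}|w|\Theta.$$

Summing over blocks again,

$$|w_c^*|\le K2^{-c/2}|w|^2,\qquad|w_c-w_c^*|\le K2^{-c/2-c/20}\Theta.$$

Now let $x\in W_a$ be a unit vector, and let $c>10a$. In the $c$th term of $E_a(x)$, replace $w_c$ by $w_c^*$, and then replace $(P_c+P_{c-1})w$ by $2u_c$. Each replacement costs at most $K2^{-c/20}|w|\Theta$. Apply (18), using $x^Tu_c=x^Tw$ and $|u_c^Tu_c-w^Tw|\le K2^{-c/20}|w|\Theta$. The term becomes

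$$-4\kappa_0\operatorname{Tr}(\Pi_cR)\,(x^Tw)(w^Tw)+O\big(K2^{-c/20}|w|\Theta\big).$$

The errors are summable. The traces add up to $\operatorname{Tr}(1-P_{10a})R$, which is bounded by (16). There are only $9a$ other terms. Hence $\|E_a\|\le K(1+a)|w|\Theta$, and so $\Lambda\le K|w|\Theta$.

For $|y|$ below a constant depending on $K$, this implies $\Theta\le2(|w|^2+|f|)$. By (19),

$$|\tilde y|\le K\big(|\partial\Phi|+|y||\tilde y|\big).$$

Absorbing the last term gives $|y|\le|\tilde y|\le K|\partial\Phi|$. ∎

The ball of Lemma 5 contains no other stationary point. By (1), leaving it changes $\Phi$ by at least a constant. Therefore, typically,

$$\rho\ge r_1\ge\frac1{KN}.\tag{20}$$

### 4.3 Pure *p*-spin: do Stokes lines proliferate?

We finish the proof of Theorem 4(a) by finding the circle of Theorem 2 inside the disorder. Fix $k$ and condition on $H$. By Takagi's factorization, there are orthonormal vectors $x_1,\dots,x_k\in W$ with $x_i^TRx_j=\sigma_j\delta_{ij}$. Typically $\sigma_k\ge1/K$.

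For a small constant $\varepsilon_k>0$, set

$$\kappa=\varepsilon_kN\sigma_k^3,\qquad\ell_j=c_jx_j,\qquad c_j^6=\frac{2^{j-1}\kappa}{(N\sigma_j)^3},\quad c_j>0.$$

Then (2) holds, $\kappa\ge N/K$, and $c_j^3\le(2^k\varepsilon_k)^{1/2}/N$. Define

$$\mathcal Q(x)=\frac16\sum_{j=1}^k(\ell_j^Tx)^3\left(\frac{\bar z^Tx}{|z|^2}\right)^{p-3},$$

and let $\bar{\mathcal Q}$ have the conjugate coefficients. Both polynomials have degree exactly three in $W$, so both are $O(|y|^3)$ in the chart. The cubic part of $\mathcal Q$ is the one required in §2.2.

The action can be written $\sqrt{N/2}\,\langle G,(x/\sqrt N)^{\otimes p}\rangle$, with $G$ a standard Gaussian symmetric tensor. Since $|z|\ge\sqrt N$, in these units $\mathcal Q$ corresponds to a tensor of Euclidean norm at most $N\sum_jc_j^3$. This is as small as we like when $\varepsilon_k$ is small.

Let $t$ be a standard complex Gaussian. The real polynomial $t\mathcal Q+\bar t\bar{\mathcal Q}$ then has covariance dominated by that of $\mathcal S^{(3)}$. Given $H$, we can therefore realize the action as

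$$\mathcal S=\mathcal S'+t\mathcal Q+\bar t\bar{\mathcal Q},$$

with $t$ independent of $\mathcal S'$.

Condition on $\mathcal S'$ and $|t|$. The phase of $t$ is uniform, and by Fubini's theorem the action is regular for almost every phase. Theorem 2 applies with $\kappa$ replaced by $|t|^2\kappa$. Since $|t|\ge1/K$ typically, we have $r_*\le K/N$.

With $k=1$, Theorem 2(a) and Markov's inequality give $\rho\le K/N$ typically.

For the clusters, choose $k$ with $2^k>m$ and $N-1-k$ odd. One of two fixed consecutive values will do. Theorem 2(b) gives, typically,

$$r_1^{1-\alpha}r_m^\alpha\le K/N.$$

Together with (20), this yields $r_m\le K/N$ after enlarging $K$. All the estimates are uniform on the window, so they hold for the Kac–Rice mixture. Theorem 4(a) follows. ∎

## 5. Conclusion

In the pure spherical models, the gap of the hessian changes the cost of the cheapest Stokes line by a factor of order at least $N^2$. Gapped points at bounded $Y$ pay an extensive action. Typical points in an ungapped window pay order $1/N$, and within an action of that order they are linked to any prescribed number of others. This is a precise form of the proliferation proposed in [3]. It also fixes the divergence of the low-temperature expansion at such points:

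$$\limsup_{n\to\infty}\big(|a_n|/n!\big)^{1/n}\asymp N.$$

Here "typical" refers to the mean number of stationary points. By Markov's inequality, Theorem 4(a) also describes a typical sample wherever the number concentrates at its mean. For real windows between the lower threshold and zero energy, this concentration follows from [17] when $p\ge32$.

Several questions remain open. We have not located the phases of the Stokes lines, and at a real stationary point the cheapest one may occur at real $\beta$. We have shown that clusters are large, but not that a single point has many adjacent ones. Nor have we treated the threshold itself. Theorem 2 uses only soft directions and some randomness in their cubic couplings, so it may also be useful in the marginal phases of other models.
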